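# A Short Proof of Epiconvergence for Monte Carlo Expected Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An expected loss that has no closed form can be replaced by an average over an ergodic Markov chain. It is known that the average epiconverges almost surely when the action space is separable metric and the loss is nonnegative, upper semicontinuous in the action outside one null set, and almost surely lower semicontinuous at each action. Here we give a short proof of this theorem under the same hypotheses. The infimum of the average over a ball is bounded above and below by ordinary ergodic averages, and both halves of epiconvergence follow on taking one supremum. No regularity of the expected loss has to be established. Convergence of approximate minimizers to a unique exact minimizer is deduced for compact action spaces and for finite convex losses on Euclidean space.

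## 1 Introduction

Many decisions are made by minimizing an expectation that can only be simulated. In sequential control, for example, the next input is chosen to minimize the predictive expected loss, and the predictive distribution may be accessible only through a Gibbs sampler. One then minimizes the average loss over the sampler output. The ergodic theorem does not by itself justify this, because it concerns a fixed action and the minimizer moves with the sample.

The paper on Monte Carlo sequential control listed first in the references, called *the source* below, supplies the justification. Its main result, Theorem 1, says that the average loss epiconverges to the expected loss. The proof is modeled on Geyer (1994) and has five parts: (1) a near-minimizer of the expected loss is selected in each set of an enumerated basis, with a tolerance tied to the enumeration, (2) the expected loss is shown to be lower semicontinuous, (3) a nested subsequence of the basis is extracted at each action, (4) these are combined to transfer an upper bound from the selected points to an arbitrary action, and (5) a lower bound is proved from infima of the loss over neighborhoods.

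There is a parallel literature on losses that are lower semicontinuous outside a single null set. Artstein and Wets (1995) and Hess (1996) treat independent samples, Korf and Wets (2001) and Choirat, Hess and Seri (2003) stationary ones, and Sur and Birge (2020) Harris recurrent chains. Hess works with Lipschitz envelopes of the loss, as do Feinberg, Kasyanov and Royset (2022, Theorem 3.2). Korf and Wets encode the loss by countably many scalar random variables. The most direct proof we know in this literature is that of Royset and Wets (2018, Section 7). It uses infima over rational balls for the lower bound and a countable dense subset of the epigraph of the expected loss for the upper bound.

The present proof dispenses with parts (2)–(4), and with envelopes and dense subsets of the epigraph. The point is to compare infima on one ball at a time, before any limiting action is chosen. Part (1) then reduces to the definition of an infimum. The upper bound at an action reduces to the fact that the infimum of a function over a ball is at most its value at a point of the ball.

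What remains of part (5) is not new. Bounding the loss below by its infimum over a small neighborhood goes back to Wald (1949). The countable basis and the use of upper semicontinuity for measurability are taken from Geyer (1994) and the source.

Section 2 gives the proof and its consequences for minimizers. Section 3 gives three examples.

## 2 Monte Carlo Minimum Expected Loss

Let $W$ be a separable metric space of actions and $(\mathcal X,\mathcal B,P)$ a probability space, and write $Eg=\int g\,dP$. A loss is a function $L:W\times\mathcal X\to[0,\infty)$ that is measurable in its second argument. (Infinite losses are discussed after Theorem 1.) Let $x_1,x_2,\dots$ be an ergodic Markov chain with stationary distribution $P$. The expected loss, which may be infinite, and its Monte Carlo approximation are

$$
r(w)=\int L(w,x)\,dP(x),\qquad r_m(w)=\frac1m\sum_{i=1}^m L(w,x_i). \tag{2.1}
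$$

The only fact needed about the chain is the scalar ergodic theorem: for each measurable $g:\mathcal X\to[0,\infty)$,

$$
\frac1m\sum_{i=1}^m g(x_i)\to Eg\qquad\text{almost surely.} \tag{2.2}
$$

For integrable $g$, this holds for a positive Harris recurrent chain with any initial distribution (Meyn and Tweedie, 1993, Theorem 17.1.7), and for any stationary ergodic sequence by Birkhoff's theorem. The case $Eg=\infty$ follows by applying it to $\min(g,n)$ for $n=1,2,\dots$.

Write $\inf_A h$ for $\inf_{u\in A}h(u)$. The sequence $r_m$ *epiconverges* to $r$, written $r_m\xrightarrow{e}r$, if for every $w\in W$

$$
\sup_{A\ni w}\,\liminf_{m\to\infty}\,\inf_A r_m\;=\;\sup_{A\ni w}\,\limsup_{m\to\infty}\,\inf_A r_m\;=\;r(w), \tag{2.3}
$$

where $A$ ranges over open sets (Attouch, 1984, pp. 25–26). Shrinking $A$ can only raise the infima, so the suprema are unchanged if $A$ is restricted to a basis. This is the definition used in the source.

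**Theorem 1** *Let $W$, $L$ and the chain be as above. Suppose that*

1. *there is a $P$-null set $N\in\mathcal B$ such that $L(\cdot,x)$ is upper semicontinuous on $W$ for all $x\notin N$, and*
2. *for each $w\in W$, the function $L(\cdot,x)$ is lower semicontinuous at $w$ for all $x$ outside a $P$-null set, which may depend on $w$.*

*Then $r_m\xrightarrow{e}r$ almost surely.*

**Proof.** Let $D$ be a countable dense subset of $W$, and let $\mathcal A$ be the countable basis of open balls with centers in $D$ and positive rational radii. For $A\in\mathcal A$, put $L_A(x)=\inf_{u\in A}L(u,x)$ off $N$ and $L_A(x)=0$ on $N$. Off $N$, each set $\{u\in A:L(u,x)<t\}$ is open, and so meets $D$ if it is nonempty. Hence the infimum may be taken over $A\cap D$, and $L_A$ is measurable.

Fix $A\in\mathcal A$. For every $u\in A$,

$$
\frac1m\sum_{i=1}^m L_A(x_i)\;\le\;\inf_A r_m\;\le\;r_m(u).
$$

Apply (2.2) at both ends, letting $u$ run through a nonrandom sequence in $A$ along which $r$ tends to $\inf_A r$. This gives, almost surely,

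$$
EL_A\;\le\;\liminf_{m\to\infty}\,\inf_A r_m\;\le\;\limsup_{m\to\infty}\,\inf_A r_m\;\le\;\inf_A r. \tag{2.4}
$$

Since $\mathcal A$ is countable, almost every sample path satisfies (2.4) for all $A\in\mathcal A$.

On such a path, let $w$ be any action, and take the supremum in (2.4) over those $A\in\mathcal A$ that contain $w$. The right end is at most $r(w)$, because $w\in A$. For the left end, choose $A_k\in\mathcal A$ containing $w$ with radii tending to zero. Lower semicontinuity at $w$ gives $L(w,x)\le\liminf_k L_{A_k}(x)$ for $P$-almost all $x$, so $r(w)\le\liminf_k EL_{A_k}$ by Fatou's lemma. Thus the left end is at least $r(w)$. All four suprema therefore equal $r(w)$, which proves (2.3). $\square$

The null sets in condition 2 are used only inside an integral with respect to $P$, so they exclude no sample paths. Nor does the chain have to avoid $N$, since the value $L_A=0$ is a valid lower bound there.

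The proof also applies to losses with values in $[0,\infty]$, provided $r_m(u)\to r(u)$ almost surely for each fixed $u$. Indeed, for $L_A$ it needs only that the lower limit in (2.2) be at least $EL_A$, and truncation always gives this. The proviso is automatic for a stationary chain, and the source takes it as part of ergodicity. When $W$ is a single point it is the conclusion itself.

We turn to minimizers. Suppose that the actions $w_m$ satisfy

$$
r_m(w_m)\le\inf_W r_m+\epsilon_m,\qquad 0\le\epsilon_m\to0. \tag{2.5}
$$

The source obtains the next result from Theorem 1.10 of Attouch (1984). We include the standard argument to keep the account self-contained.

**Theorem 2** *Suppose that $r_m\xrightarrow{e}r$, that (2.5) holds, and that $W$ is compact.*

1. *Each subsequence of $w_m$ has a further subsequence $w_{m_k}$ that converges to a minimizer of $r$ and satisfies $r_{m_k}(w_{m_k})\to\inf_W r$.*
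2. *If $w^*$ is the only minimizer of $r$, then $w_m\to w^*$ and $r_m(w_m)\to r(w^*)$.*

**Proof.** If $v_k\to v$, then each open set containing $v$ contains $v_k$ for all large $k$. So for any $m_1<m_2<\cdots$, (2.3) gives

$$
r(v)\le\liminf_{k\to\infty}r_{m_k}(v_k). \tag{2.6}
$$

Taking $A=W$ in (2.3) shows that $\limsup_m\inf_W r_m\le r(u)$ for every $u$. Hence, whenever $w_{m_k}\to w$,

$$
r(w)\le\liminf_{k\to\infty} r_{m_k}(w_{m_k})\le\limsup_{k\to\infty} r_{m_k}(w_{m_k})\le\inf_W r\le r(w). \tag{2.7}
$$

Compactness supplies the convergent subsequences, which proves the first assertion. If the minimizer is unique, they all have limit $w^*$, which proves the second. $\square$

Convexity can replace compactness. For this case the source assumes that the set where $r$ is finite has an interior point, and it appeals to a theorem on uniform convergence of convex functions. Neither is needed if (2.6) is combined with the familiar device of moving along a segment to a sphere about $w^*$ (see, for example, Hjort and Pollard, 1993).

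**Theorem 3** *Suppose that $W=\mathbb R^d$, that the loss $L(\cdot,x)$ is finite and convex for each $x$, and that $r$ has exactly one minimizer $w^*$. Then, almost surely, every sequence satisfying (2.5) has $w_m\to w^*$ and $r_m(w_m)\to r(w^*)$.*

**Proof.** A finite convex function on $\mathbb R^d$ is continuous, so Theorem 1 applies. Fix a sample path on which $r_m\xrightarrow{e}r$ and $r_m(w^*)\to r(w^*)$. Suppose that $\|w_m-w^*\|\ge\delta>0$ for infinitely many $m$. For these $m$, let $v_m$ be the point of the segment from $w^*$ to $w_m$ at distance $\delta$ from $w^*$. By convexity and (2.5),

$$
r_m(v_m)\le\max\{r_m(w^*),\,r_m(w_m)\}\le r_m(w^*)+\epsilon_m .
$$

A subsequence of $v_m$ converges to some $v$ with $\|v-w^*\|=\delta$. Then (2.6) gives $r(v)\le r(w^*)$, contrary to uniqueness. Thus $w_m\to w^*$. The values converge by (2.7), which did not use compactness. $\square$

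## 3 Examples

### 3.1 Zero-One Loss

This example is from the source. Let $W=\mathbb R$, let $f$ be a real measurable function, and fix $c>0$. Let $L(w,x)$ be $0$ if $|w-f(x)|<c$ and $1$ otherwise. The loss is upper semicontinuous in $w$ for every $x$. It fails to be lower semicontinuous at $w=f(x)\pm c$, so the null set in condition 2 must be allowed to depend on $w$.

For $A=(a,b)$, the left end of (2.4) is

$$
EL_A=1-P(a-c<f<b+c).
$$

As $A$ shrinks to $w$, this increases to $P(|f-w|>c)$. The limit equals $r(w)$ exactly when $P(|f-w|=c)=0$, which is condition 2.

### 3.2 Infima That Converge to the Wrong Value

The bounds (2.4) do not imply that $\inf_A r_m\to\inf_A r$. Let $W=\{1,2,\dots\}$ with the discrete metric. Let the $x_i$ be independent infinite sequences of independent fair bits, and let $L(w,x)$ be the $w$th bit of $x$. Then $r\equiv1/2$. For each $m$, there is almost surely a position at which $x_1,\dots,x_m$ all have a zero. So on the ball $A=W$ we have $\inf_A r_m=0$ for all $m$, almost surely. Theorem 1 holds nevertheless, because the gap in (2.4) closes when the supremum over balls is taken.

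### 3.3 Convex Loss With a Boundary Minimizer

Let $P$ be a distribution on $[0,\infty)$ with infinite mean, and let $L(w,x)=w^2+x\max(-w,0)$ for $w\in\mathbb R$. Then $r(w)=w^2$ for $w\ge0$ and $r(w)=\infty$ for $w<0$. The hypotheses of Theorem 3 of the source hold. Its proof, however, begins with a ball centered at $w^*=0$ on which $r$ is finite, and there is no such ball. Theorem 3 above covers this case. It also covers $L(w,x)=w^2+x|w|$, for which $r$ is finite at only one point.

## 4 Discussion

The proof of Theorem 1 rests on the scalar ergodic theorem and one application of Fatou's lemma, and each semicontinuity hypothesis is used once. It introduces no tool that earlier authors lacked. The saving comes from proving (2.4) first, which leaves nothing to be transferred from a countable set of actions to the others. Our claim of simplicity is a comparison with the proofs known to us. That comparison is step by step for the source, and by method for the other works in Section 1.

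The Markov property enters only through (2.2), so any sampling scheme with that property will do. Upper semicontinuity enters only through the measurability of $L_A$. The same argument therefore proves the epigraphical law of large numbers for nonnegative lower semicontinuous losses whenever their infima over balls are measurable. The central limit theorem of the source and its posterior calculations for particular control models are separate results, and we have not treated them.

## References

The source. The copy used has no title page. It appears to be Chen, L.-S., Geisser, S. and Geyer, C. J., *Monte Carlo minimization for sequential control*, Technical report, School of Statistics, University of Minnesota.

Artstein, Z. and Wets, R. J-B (1995). Consistency of minimizers and the SLLN for stochastic programs. *J. Convex Anal.* 2, 1–17.

Attouch, H. (1984). *Variational Convergence for Functions and Operators*. Pitman.

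Choirat, C., Hess, C. and Seri, R. (2003). A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach. *Ann. Probab.* 31, 63–92.

Feinberg, E. A., Kasyanov, P. O. and Royset, J. O. (2022). Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805.

Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *J. Roy. Statist. Soc. Ser. B* 56, 261–274.

Hess, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Ann. Statist.* 24, 1298–1315.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo.

Korf, L. A. and Wets, R. J-B (2001). Random lsc functions: an ergodic theorem. *Math. Oper. Res.* 26, 421–445.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

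Royset, J. O. and Wets, R. J-B (2018). Variational analysis of constrained M-estimators. arXiv:1702.08109, version dated June 1, 2018.

Sur, A. and Birge, J. R. (2020). Epi-convergence of sample averages of a random lower semi-continuous functional generated by a Markov chain and application to stochastic optimization. Preprint, Optimization Online.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.
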